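# The exact minimax risk of multi-output prediction for every bounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve and Kabán proved optimistic bounds for multi-output prediction under a self-bounding Lipschitz condition. In the realizable case their bounds are nearly optimal for the worst loss satisfying the condition. We determine the optimal risk for each individual loss. For every bounded lower semicontinuous loss and every noise level, we express the minimax risk over classes of given metric entropy as an optimisation problem about a single prediction and a single label. The formula has the exact leading constant, and its error terms do not involve the number of outputs. A second formula covers proper learners, among which empirical risk minimisation is optimal for every loss. As applications, we show that the self-bounding Lipschitz condition is necessary and sufficient for optimistic proper learning, that every Lipschitz loss has a nearly optimal self-bounding Lipschitz surrogate, and that exponents above one half give faster rates for rich classes.

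## 1 Introduction

Multi-class classification, multi-label classification and multi-target regression all ask for a function with values in $\mathbb R^q$, where $q$ may be very large. They differ mainly in the loss, which the learner knows completely. One would therefore like to read the best achievable guarantee off the loss.

For Lipschitz losses, vector contraction inequalities give rates of order $n^{-1/2}$ [Mau16, LDZK19]. For smooth scalar losses, Srebro, Sridharan and Tewari [SST10] proved *optimistic* bounds, which approach order $1/n$ when some hypothesis has small risk. Reeve and Kabán [RK20] joined these lines of work. They call a loss $(\lambda,\theta)$-*self-bounding Lipschitz* if
$$|\mathcal L(u,y)-\mathcal L(v,y)|\le\lambda\max\{\mathcal L(u,y),\mathcal L(v,y)\}^{\theta}\,\|u-v\|_\infty\quad\text{for all }u,v,y.$$
For $\theta\le1/2$ they obtain the realizable rate $n^{-1/(2(1-\theta))}$, up to logarithms in $n$ and $q$. They also exhibit one loss for which this rate cannot be improved.

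This leaves open the optimal rate for a *given* loss, realizable or not. It also leaves open whether fast rates can have any cause other than the self-bounding condition. We answer both questions.

- We give formulas for the minimax risk of general learners and of proper learners, with exact leading constants (Theorem 1). The loss need not be convex, smooth or even continuous.
- Under the Rademacher complexity assumption of [RK20], the formulas hold up to logarithmic factors (Corollary 1).
- We show that the self-bounding Lipschitz condition characterises optimistic rates for proper learners (Theorem 2). Applied to a surrogate loss, it also accounts for the risk of the best general learner, up to logarithmic factors (Theorem 3).
- We find the minimax rate for all exponents $\theta\in[0,1)$ (Theorem 4).

### 1.1 Problem setting

Let $\mathcal X=\mathbb N$, let $\mathcal V\subseteq[-1,1]^q$ be compact, and let $\mathcal Y$ be any set. The loss $\mathcal L:\mathcal V\times\mathcal Y\to[0,1]$ is lower semicontinuous in its first argument and vanishes at some pair $(v_0,y_0)$. Data distributions and auxiliary random variables are discrete, which avoids questions of measurability. No bound depends on the sizes of their supports.

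The risk of $f:\mathcal X\to\mathcal V$ under a distribution $\mu$ is $\mathcal E(f)=\mathbb E_\mu\mathcal L(f(X),Y)$. Its empirical risk on $n\ge2$ independent examples is $\hat{\mathcal E}(f)$. Learners may randomise, and we write $\mathcal L(\nu,y)=\int\mathcal L(u,y)\,d\nu(u)$ for a Borel probability measure $\nu$ on $\mathcal V$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

Fix scales $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_J\ge0$ and numbers $0<K_1\le\dots\le K_J$.

**Definition 1 (Entropy profile).** A class $\mathcal F$ of functions $\mathcal X\to\mathcal V$ has *profile* $K$ if, for every set $S$ of at most $n^2$ inputs, there are partitions $\mathcal A_1,\dots,\mathcal A_J$ of $\mathcal F$ with the following properties.

1. Each partition refines the previous one, and $\log|\mathcal A_j|\le K_j$.
2. Each cell $A\in\mathcal A_j$ has a centre $c_A:S\to\mathbb R^q$ with $\|f(x)-c_A(x)\|_\infty\le\epsilon_j$ for all $f\in A$ and $x\in S$.

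This is metric entropy in nested form. If the empirical $\ell_\infty$ covering numbers are at most $\mathcal N(\epsilon)$, intersecting the corresponding partitions gives the profile $K_j=\sum_{i\le j}\log\mathcal N(\epsilon_i)$. For polynomial entropy and dyadic scales, this changes only a constant factor.

**Definition 2 (Minimax risks).** For $\alpha\ge0$ let
$$\mathfrak M_n(\alpha,K)=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_\mu\ \mathbb E\,\mathcal E(\hat f).$$
Here $\mathcal F$ ranges over classes with profile $K$, $\hat f$ over learners, and $\mu$ over distributions for which some $f\in\mathcal F$ has $\mathcal E(f)\le\alpha$. We write $\mathfrak M_n^{\rm pr}(\alpha,K)$ when the learner must be *proper*, that is, must output an element of $\mathcal F$.

The corresponding definition in [RK20] concerns proper learners at $\alpha=0$ and takes a further supremum over losses. Here the loss is fixed.

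## 2 The risk–information functions

A *chain* is a tuple $\mathbf v=(v_1,\dots,v_J,v)\in(\mathbb R^q)^J\times\mathcal V$ with $\|v_j-v\|_\infty\le\epsilon_j$ for all $j$. It describes one prediction $v$ at increasing resolution. We write $v_{1:j}=(v_1,\dots,v_j)$. The Bayes risk of a random label $Y$ given side information $U$ is
$$\mathcal B(Y\mid U)=\mathbb E\min_{u\in\mathcal V}\mathbb E[\mathcal L(u,Y)\mid U].$$

**Definition 3.** For $\alpha\ge0$ and $R\in[0,\infty)^J$ let
$$\Psi(\alpha,R)=\sup\Big\{\mathcal B(Y\mid U):\ \mathbb E\mathcal L(V,Y)\le\alpha,\quad I(V_{1:j};Y\mid U)\le R_j\ \text{ for all }j\Big\},$$
where the supremum is over joint laws of $U$, a label $Y$ and a chain $\mathbf V$. Let
$$\Psi^{\rm pr}(\alpha,R)=\sup\Big\{\mathbb E_Q\mathcal L(V,Y):\ \mathbb E_P\mathcal L(V,Y)\le\alpha,\quad \mathrm{KL}(P_j\|Q_j)\le R_j\ \text{ for all }j\Big\}.$$
Here $P\ll Q$ are laws of $(Y,\mathbf V)$ with the same label marginal, and $P_j,Q_j$ are their marginals on $(Y,V_{1:j})$.

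In $\Psi$, a competitor has risk at most $\alpha$, while its prediction at resolution $\epsilon_j$ carries at most $R_j$ nats about the label. The learner must do without this information. In $\Psi^{\rm pr}$, the laws $P$ and $Q$ describe a training point and a test point. Neither problem involves a function class or a sample.

**Lemma 1.** Both functions are concave and non-decreasing in $(\alpha,R)$. If all $R_j>0$, there are $a,\gamma_1,\dots,\gamma_J\ge0$ and $c\in[0,\infty]$ such that
$$\Psi(\alpha',R')\le a+c\alpha'+\sum_j\gamma_jR_j'\quad\text{for all }(\alpha',R'),\tag{1}$$
with equality at $(\alpha,R)$. We use the convention $\infty\cdot0=0$.

*Proof.* Monotonicity is clear. For concavity of $\Psi$, mix two feasible laws and record the mixture index in $U$. For $\Psi^{\rm pr}$, use the joint convexity of $\mathrm{KL}$. If $\alpha>0$, a supergradient gives (1). If $\alpha=0$, take a supergradient of $\Psi(0,\cdot)$ and $c=\infty$. Finally, $a\ge\Psi(0,0)\ge0$. ∎

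We also need a form of the minimax theorem.

**Lemma 2.** Let $g:\mathcal Y\to(-\infty,\infty]$ satisfy $\mathcal B(Y)\le\mathbb Eg(Y)$ for every finitely supported $Y$. Then some $\nu$ satisfies $\mathcal L(\nu,y)\le g(y)$ for all $y$.

*Proof.* For $y\in\mathcal Y$ and $\xi>0$, the set $\{\nu:\mathcal L(\nu,y)\le g(y)+\xi\}$ is closed in the weakly compact space of probability measures on $\mathcal V$. Any finitely many of these sets intersect, since otherwise a separating hyperplane would give a finitely supported $Y$ with $\mathcal B(Y)>\mathbb Eg(Y)$. Hence they all intersect. ∎

### 2.1 Examples

**Example 1 (Zero-one loss, finite classes).** Take $\mathcal V=\mathcal Y=\{-1,1\}$, $J=1$ and $\epsilon_1=0$. Data processing gives
$$\Psi^{\rm pr}(\alpha,R)=\sup\{t\in[\alpha,1]:\mathrm{kl}(\alpha\|t)\le R\},$$
where $\mathrm{kl}$ is binary relative entropy and a constant label attains the supremum. In particular $\Psi^{\rm pr}(0,R)=1-e^{-R}$.

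For general learners, $\Psi(0,R)=\min\{1/2,R/\log4\}$. Indeed, $\alpha=0$ forces $V_1=Y$. Moreover $H(Y\mid U)\ge\mathcal B(Y\mid U)\log4$, with equality when each conditional law of $Y$ is uniform or a point mass.

**Example 2 (Sup-norm losses).** Take $\mathcal V=\mathcal Y=[-1,1]^q$ and $\mathcal L(u,y)=(\|u-y\|_\infty/2)^r$ with $r>0$. For non-decreasing $R$, with $R_0=0$ and $R_{J+1}=\infty$,
$$\Psi^{\rm pr}(0,R)=\sum_{j=0}^J\epsilon_j^r\,\big(e^{-R_j}-e^{-R_{j+1}}\big).\tag{2}$$

The event $\|V_j-Y\|_\infty\le\epsilon_j$ has $P$-probability one, so it has $Q$-probability at least $e^{-R_j}$. On this event the loss is at most $\epsilon_j^r$. This proves the upper bound.

For the lower bound, let $Y=-\mathbf 1$ and let $P$ be the point mass on the chain with $v_j=(\epsilon_j-1)\mathbf 1$ and $v=-\mathbf 1$. With probability $e^{-R_j}-e^{-R_{j+1}}$, let $Q$ keep the first $j$ entries of this chain and set the rest to $(2\epsilon_j-1)\mathbf 1$. Mixing an arbitrarily small amount of $P$ into $Q$ ensures $P\ll Q$.

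## 3 Main results

**Theorem 1.** There is a numerical constant $C_0$ with the following property. Let $\eta\in(0,1)$, put $M=C_0\eta^{-3}J\log^2(nJ)$, and suppose that $K_1\ge M$. Then for every loss and every $\alpha\ge0$,
$$\Psi\Big(\alpha,\frac{(1-\eta)K}{n+1}\Big)-\frac Mn\ \le\ \mathfrak M_n(\alpha,K)\ \le\ \Psi\Big(\alpha,\frac Kn\Big),$$
$$\Psi^{\rm pr}\Big(\alpha,\frac{(1-\eta)K}{n+1}\Big)-\frac Mn\ \le\ \mathfrak M_n^{\rm pr}(\alpha,K)\ \le\ \Psi^{\rm pr}\Big(\alpha,\frac Kn\Big)+\frac1n .$$
The upper bounds need no condition on $K_1$. The second is achieved by empirical risk minimisation.

The theorem also determines the excess risk. Suppose that some label distribution has Bayes risk at least $\alpha$. Mixing it with the pair $(v_0,y_0)$ shows that $\Psi(\alpha,0)\ge\alpha$. Concavity then gives
$$\Big(1-\eta-\frac1n\Big)\big(\Psi(\alpha,K/n)-\alpha\big)-\frac Mn\ \le\ \mathfrak M_n(\alpha,K)-\alpha\ \le\ \Psi(\alpha,K/n)-\alpha .$$
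The same holds for proper learners.

For an explicit constant, consider Example 2 with entropy $K_j=\kappa\epsilon_j^{-p}$, where $p>r$. Take $\epsilon_j=e^{-j/\log n}$, $J=\lceil p^{-1}\log^2n\rceil$ and $\log^5n\le\kappa=o(n)$. Let $E$ be a standard exponential variable. The sum (2) is the $r$-th moment of the variable obtained by rounding $\min\{1,(\kappa/(nE))^{1/p}\}$ up to the next scale. Hence, uniformly in $q$,
$$\mathfrak M_n^{\rm pr}(0,K)=(1+o(1))\,\Gamma(1-r/p)\,(\kappa/n)^{r/p}.$$

We next turn to the complexity measure of [RK20]. Let $\Pi\circ\mathcal F$ consist of the scalar functions $(x,k)\mapsto f(x)_k$, and let $\mathfrak R_m$ denote worst-case Rademacher complexity on $m$ points. Define $\mathfrak M_n^{\rm Rad}(\alpha,\kappa)$ as in Definition 2, with the profile condition replaced by
$$\mathfrak R_{nq}(\Pi\circ\mathcal F)\le\sqrt{\kappa/(nq)}.$$
For $\rho\in(0,1]$, let $\Psi_{\rm Rad}(\alpha,\rho)$ be the value of $\Psi$ for
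$$\epsilon_j=2^{-j},\qquad R_j=\rho^24^j,\qquad J=1+\lfloor\log_2(\sqrt q/\rho)\rfloor.\tag{3}$$
This value is non-decreasing in $\rho$.

**Corollary 1.** Put $h=\log(enq)$ and $\rho=\sqrt{\kappa/n}$. There is a numerical constant $C_1$ such that, whenever $C_1h^5\le\kappa\le n/(C_1h)^2$,
$$\Psi_{\rm Rad}\Big(\alpha,\frac{\rho}{C_1h}\Big)-\frac{C_1h^3}n\ \le\ \mathfrak M_n^{\rm Rad}(\alpha,\kappa)\ \le\ \Psi_{\rm Rad}(\alpha,C_1h\rho)+\frac1n .$$
The same holds for proper learners with $\Psi^{\rm pr}$ in place of $\Psi$.

The upper bounds of Theorem 1 are proved in Section 3.2 and the lower bounds in Section 4. Corollary 1 is proved in Appendix B.

### 3.1 Comparison with state of the art

The closest precedent is Vovk's theorem on prediction with $N$ experts [Vov98]. For a general loss, it identifies the pairs $(c,a)$ for which an online learner can guarantee $c$ times the best expert's loss plus $a\log N$. The case $J=1$, $\epsilon_1=0$ of our first formula is a statistical counterpart of that result. Theorem 1 treats all scales together, as infinite classes require, and its lower bounds use independent, identically distributed data.

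For infinite classes, minimax rates in terms of entropy are known for the square loss [RST17]. In the online setting they are known for convex losses under curvature assumptions [RS15]. Optimistic bounds with sharp constants are known for scalar linear prediction with Gaussian inputs [ZKSSS22, ZDKS23].

Recent work settles the dependence on $\alpha$ up to constants for binary classification [MQZ26] and for finite classes with bounded losses [GQ26]. For multi-class classification it is known up to logarithms [LHJG26]. The classification results use combinatorial dimensions, and we do not subsume them. We know of no earlier matching bounds for infinite classes that apply to each loss separately, even up to logarithmic factors.

Our proofs adapt several known tools:

- The potential in Proposition 1 combines Vovk's aggregating algorithm with the multilevel entropic regularisation of Asadi and Abbe [AA20]. For related uses of chaining and information, see [GG15, AAV18, XR22].
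- Proposition 2 uses the supersample method of [SZ20, HNKRD20].
- Section 4 adapts the soft covering argument for superposition codes [Wyn75, Cuf13].

### 3.2 Two upper bounds

Given partitions as in Definition 1, let $A_j(f)$ be the cell of $\mathcal A_j$ containing $f$. The *chain of $f$ at $x$* is
$$\big(c_{A_1(f)}(x),\dots,c_{A_J(f)}(x),f(x)\big).$$
Since the partitions are nested, its first $j$ entries are determined by $x$ and $A_j(f)$.

**Proposition 1.** $\mathfrak M_n(\alpha,K)\le\Psi(\alpha,K/n)$.

*Proof.* Take $a,c,\gamma_j$ from Lemma 1 at $(\alpha,K/n)$, and put $m=n+1$. Fix inputs $x_1,\dots,x_m$ and partitions for them. We first predict their labels one at a time. Define
$$\Phi_t(y_{1:t})=\inf_\pi\Big\{c\,\mathbb E_{f\sim\pi}\sum_{i\le t}\mathcal L(f(x_i),y_i)-\sum_j\gamma_jH(A_j(f))\Big\},$$
where $\pi$ ranges over finitely supported laws on $\mathcal F$. Then $\Phi_0\ge-\sum_j\gamma_jK_j$. Point masses show that $\Phi_t\le c\sum_{i\le t}\mathcal L(f(x_i),y_i)$ for each $f\in\mathcal F$.

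Fix past labels with $\Phi_{t-1}<\infty$, and let $\xi>0$. Let $Y$ be finitely supported with $\mathbb E\Phi_t(y_{1:t-1},Y)<\infty$. Given $Y$, draw $f$ from a law within $\xi$ of the infimum defining $\Phi_t(y_{1:t-1},Y)$. Then
$$\begin{aligned}
\mathbb E\Phi_t(y_{1:t-1},Y)+\xi
&\ge c\,\mathbb E\sum_{i<t}\mathcal L(f(x_i),y_i)+c\,\mathbb E\mathcal L(f(x_t),Y)-\sum_j\gamma_jH(A_j(f)\mid Y)\\
&\ge\Phi_{t-1}+c\,\mathbb E\mathcal L(f(x_t),Y)+\sum_j\gamma_jI(A_j(f);Y)\\
&\ge\Phi_{t-1}+\mathcal B(Y)-a .
\end{aligned}$$
The second line uses the marginal law of $f$ as a candidate in $\Phi_{t-1}$. The third uses data processing and (1), applied to the chain of $f$ at $x_t$.

Let $\xi\to0$. Lemma 2 gives a prediction $\nu_t$, depending only on the inputs and past labels, such that
$$\mathcal L(\nu_t,y)\le a+\Phi_t(y_{1:t-1},y)-\Phi_{t-1}\quad\text{for all }y.$$
If $\Phi_{t-1}=\infty$, we predict arbitrarily. Summing over $t$, we obtain for every label sequence and every $f\in\mathcal F$ that
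$$\sum_{t\le m}\mathcal L(\nu_t,y_t)\le ma+c\sum_{t\le m}\mathcal L(f(x_t),y_t)+\sum_j\gamma_jK_j .\tag{4}$$

To predict at $x$, the learner draws $t$ uniformly from $\{1,\dots,m\}$ and inserts $x$ at position $t$ among its $n$ inputs. It then samples from $\nu_t$. Its expected risk is $1/m$ times the expectation of the left side of (4) over $m$ independent examples. Choosing $f$ with $\mathcal E(f)\le\alpha$ bounds this by $a+c\alpha+\sum_j\gamma_jK_j/n=\Psi(\alpha,K/n)$. ∎

**Proposition 2.** If $\mathcal F$ has profile $K$, then every deterministic proper learner satisfies
$$\mathbb E\,\mathcal E(\hat f)\le\Psi^{\rm pr}\big(\mathbb E\,\hat{\mathcal E}(\hat f),K/n\big)+1/n.$$

*Proof.* Draw an $n\times n$ array $Z$ of independent examples, and fix partitions for its inputs. Choose independent uniform columns $S_1,\dots,S_n$ and train $\hat f$ on the entries $(i,S_i)$. The $S_i$ are independent given $Z$, so
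$$\sum_iI(A_j(\hat f);S_i\mid Z)\le I(A_j(\hat f);S_{1:n}\mid Z)\le K_j .$$

Let $\iota$ and $S'$ be further independent uniform indices. Let $P$ be the law of the label and the chain of $\hat f$ at entry $(\iota,S_\iota)$. Let $Q$ be the corresponding law at entry $(\iota,S')$. The label marginals agree, and $Q\ge P/n$. Data processing gives
$$\mathrm{KL}(P_j\|Q_j)\le\frac1n\sum_iI(A_j(\hat f);S_i\mid Z)\le\frac{K_j}n.$$
Finally, $\mathbb E_P\mathcal L=\mathbb E\hat{\mathcal E}(\hat f)$. The entry $(\iota,S')$ is a fresh example unless $S'=S_\iota$, so $\mathbb E_Q\mathcal L\ge(1-1/n)\mathbb E\mathcal E(\hat f)$. ∎

An empirical risk minimiser has $\mathbb E\hat{\mathcal E}(\hat f)\le\alpha$, which gives the second upper bound in Theorem 1. If minimisers do not exist, use arbitrarily accurate near-minimisers that have zero empirical risk whenever this is possible. This suffices because $\Psi^{\rm pr}(\cdot,K/n)$ is continuous at every $\alpha>0$.

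## 4 Minimax optimality

We turn any feasible point of either optimisation problem into a hard learning problem. The hypotheses will be the leaves of a tree. The tree is wide enough at each depth that the sample reveals almost nothing that helps prediction.

Put $m=n+1$ and $s=\log((3J+5)n^2)$. In both cases we start from laws $P\ll Q$ of $(T,\mathbf V)$, where $T=(U,Y)$.

- For $\Psi^{\rm pr}$, these are the given laws, with $U$ constant.
- For $\Psi$, the law $P$ is given. The law $Q$ keeps the distributions of $(U,Y)$ and $(U,\mathbf V)$, but makes $Y$ and $\mathbf V$ independent given $U$.

Write $P_j,Q_j$ for the marginals on $(T,V_{1:j})$, with $P_{J+1}=P$ and $Q_{J+1}=Q$. In both cases feasibility says that
$$P_0=Q_0,\qquad\mathbb E_P\mathcal L\le\alpha,\qquad\mathrm{KL}(P_j\|Q_j)\le(1-\eta)K_j/m\quad(1\le j\le J).\tag{5}$$

We first remove rare outcomes that carry a great deal of information. Let $*$ denote the outcome in which $U$ takes a new value, $Y=y_0$, and every entry of the chain is $v_0$.

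**Lemma 3.** Assume (5) and $K_1\ge M$, with $C_0$ large enough. There is an event $G$ with $\tau:=P(G^c)\le50Js/(\eta^2m)$ for which the following holds. Put
$$g(T)=P(G\mid T),\qquad P'=\mathbf 1_GP+\tau\delta_*,\qquad Q'=g(T)\,Q+\tau\delta_* .$$
Take $m$ independent draws from $P'$. With probability at least $1-(J+1)e^{-s}$, the product of the ratios $P'_j/Q'_j$ over these draws is at most $\frac12e^{K_j-s}$ for every $1\le j\le J$.

The proof is in Appendix A. Note that $P'\ll Q'$, $P'_0=Q'_0$ and $\mathbb E_{P'}\mathcal L\le\alpha$.

*Proof of the lower bounds in Theorem 1.*

**The class.** Let $N_0=1$. For $1\le j\le J$, let $N_j$ be the largest power of two not exceeding $e^{K_j}$. Let $N_{J+1}\ge N_J$ be a power of two to be chosen below. Form a rooted tree in which each node at depth $j-1$ has $N_j/N_{j-1}$ children.

We define a reference distribution $\bar\mu$. Draw $T=(U,Y)$ from $Q'_0$, and then mark the nodes from the top down. A node at depth $j$ receives a mark from the $Q'$-conditional law of the $j$-th chain entry, given $T$ and the marks of its ancestors. These draws are conditionally independent. Each leaf $\omega$ thus carries a chain $\mathbf V^\omega$, and $(T,\mathbf V^\omega)\sim Q'$.

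The input $X$ consists of $U$ and all the marks, and the label is $Y$. There are countably many possible inputs, so we may identify them with points of $\mathcal X$. Let $f_\omega(X)$ be the mark of the leaf $\omega$, and set $f_\omega=v_0$ at unused points of $\mathcal X$. Group the leaves by their ancestor at depth $j$, and take that ancestor's mark as the centre. This shows that $\mathcal F=\{f_\omega\}$ has profile $K$, with partitions valid on all of $\mathcal X$.

**The distributions.** Let $\mu_\omega$ have density $(P'/Q')(T,\mathbf V^\omega)$ with respect to $\bar\mu$. Under $\mu_\omega$ we have $(T,\mathbf V^\omega)\sim P'$, so $f_\omega$ has risk at most $\alpha$.

For $m$ examples, let $\Lambda_j^\omega$ be the product of the ratios $(P'_j/Q'_j)(T,V^\omega_{1:j})$. Then $\Lambda_0^\omega=1$, and $\Lambda_{J+1}^\omega$ is the density of $\mu_\omega^m$ with respect to $\bar\mu^m$. Define
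$$E_\omega=\{\Lambda_j^\omega\le N_je^{-s}\text{ for }1\le j\le J+1\},\qquad z_\omega=\Lambda^\omega_{J+1}\mathbf 1_{E_\omega},\qquad \bar z=\frac1{N_{J+1}}\sum_\omega z_\omega .$$
By Lemma 3, taking $N_{J+1}$ large enough gives $\mu_\omega^m(E_\omega^c)\le(J+2)e^{-s}$. Writing $\bar{\mathbb E}$ for expectation under $\bar\mu^m$, we obtain $\bar{\mathbb E}\bar z\ge1-(J+2)e^{-s}$.

**A second moment bound.** Suppose that the deepest common ancestor of $\omega$ and $\omega'$ has depth $j$. Condition on $T$ and $\mathbf V^\omega$ in all $m$ examples. The conditional mean of $\Lambda^{\omega'}_{J+1}$ is then $\Lambda_j^\omega$. Hence
$$\bar{\mathbb E}\,z_\omega z_{\omega'}\le\bar{\mathbb E}\,z_\omega\Lambda_j^\omega\le\begin{cases}1,&j=0,\\ N_je^{-s},&j\ge1.\end{cases}\tag{6}$$
At most a fraction $1/N_j$ of all pairs are of this kind. Therefore $\bar{\mathbb E}\bar z^2\le1+(J+1)e^{-s}$, and
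$$\bar{\mathbb E}(\bar z-1)^2\le(3J+5)e^{-s}=n^{-2}.$$

**General learners.** Let $\ell\in[0,1]$ be the loss on the last example of a learner trained on the first $n$, averaged over the learner's randomness. Its expected risk under $\mu_\omega$, averaged over $\omega$, is at least
$$\bar{\mathbb E}[\bar z\ell]\ge\bar{\mathbb E}\ell-1/n.$$
By the choice of $Q$, under $\bar\mu$ the marks are independent of $Y$ given $U$. Thus $\bar{\mathbb E}\ell$ is at least the Bayes risk of $Y$ given $U$ under $P'$. This in turn is at least $\mathcal B(Y\mid U)-\tau$, where $\mathcal B$ is computed under $P$. So for some $\omega$ the expected risk is at least $\mathcal B(Y\mid U)-\tau-1/n$.

**Proper learners.** Suppose that the learner outputs $f_{\hat\omega}$. For a node $b$ at depth one, let $\bar z_b$ be the part of the sum $\bar z$ contributed by the leaves below $b$. By (6), $\sum_b\bar{\mathbb E}\bar z_b^2\le(J+1)e^{-s}$.

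Let $\omega$ be uniform and let the data come from $\mu_\omega$. The probability that $\hat\omega$ and $\omega$ have the same ancestor at depth one is at most
$$(J+2)e^{-s}+\bar{\mathbb E}\max_b\bar z_b\le(J+2)e^{-s}+\sqrt{(J+1)e^{-s}}\le2/n .$$
If a leaf $\omega'$ has a different ancestor at depth one, then $(T,\mathbf V^{\omega'})\sim Q'$ under $\mu_\omega$. The risk of $f_{\omega'}$ is then $\mathbb E_{Q'}\mathcal L\ge\mathbb E_Q\mathcal L-\tau$. So for some $\omega$ the expected risk is at least $\mathbb E_Q\mathcal L-\tau-2/n$.

For large $C_0$ we have $\tau+2/n\le M/n$. Taking suprema over feasible laws completes the proof. ∎

## 5 An application to self-bounding Lipschitz losses

We now use Theorem 1 to determine how much the condition of [RK20] explains. The proofs for this section are in Appendix C. For $\theta\in[0,1)$ define the entropy sum
$$\mathfrak D_\theta(R)=\epsilon_J+\sum_{j=1}^J\epsilon_{j-1}\min\{1,R_j\}^{\min\{1/2,\,1-\theta\}} .$$
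Say that a loss has $(\lambda,\theta)$-*optimistic proper rates* if, for all $n$, $\alpha$, scales and profiles, the number $\psi=(\mathfrak M_n^{\rm pr}(\alpha,K)-1/n)_+$ satisfies
$$\psi\le\alpha+\lambda\,\psi^\theta\,\mathfrak D_\theta(K/n).$$
In the realizable case this is the rate $(\lambda\mathfrak D_\theta)^{1/(1-\theta)}$.

**Theorem 2.** Let $\theta\in[0,1)$. A $(\lambda,\theta)$-self-bounding Lipschitz loss has $(4\lambda,\theta)$-optimistic proper rates. Conversely, a loss with $(\lambda,\theta)$-optimistic proper rates is $(\lambda/2,\theta)$-self-bounding Lipschitz.

A general learner has more freedom, because it can post-process a prediction. To measure this, define
$$\Omega(\alpha,t)=\sup\big\{\mathcal B(Y\mid U):\ U,V\in\mathcal V,\quad\mathbb E\mathcal L(V,Y)\le\alpha,\quad\mathbb E\|U-V\|_\infty^2\le t\big\}.$$
This is the worst-case risk of a player who sees a perturbed copy $U$ of a good prediction $V$.

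**Theorem 3.** Take $\kappa,\rho,h$ as in Corollary 1. Suppose that each $\mathcal L(\cdot,y)$ is Lipschitz for $\|\cdot\|_\infty$ with constant at most $e^n$. Then, for a numerical constant $C_2$,
$$\Omega\Big(\alpha,\frac{\rho^2}{C_2h^3}\Big)-\frac{C_2h^3}n\ \le\ \mathfrak M_n^{\rm Rad}(\alpha,\kappa)\ \le\ 2\,\Omega(\alpha,C_2h^4\rho^2)+\frac1n .$$
The upper bound is achieved by minimising the empirical risk of a self-bounding Lipschitz surrogate with exponent $1/2$, and then applying a fixed randomised map to each prediction.

By concavity, the two values of $\Omega$ differ by a factor of $O(h^7)$. So, up to logarithmic factors, no method guarantees a smaller risk than a self-bounding Lipschitz surrogate does.

### 5.1 The exponent range

Reeve and Kabán showed that their bound fails for $\theta>1/2$ [RK20, Theorem 6]. The next theorem shows that the threshold depends on the class. For entropy of order $\epsilon^{-p}$ it is $1-1/p$.

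**Theorem 4.** Let $p\ge2$, $\theta\in[0,1)$ and $\lambda\ge1$. Take $\epsilon_j=2^{-j}$, $K_j=\kappa2^{pj}$ and $J=\lceil\log_2n\rceil$. Put
$$\rho=(\kappa/n)^{1/p},\qquad\vartheta=\min\{\theta,1-1/p\},\qquad\mathfrak r=\lambda\rho\,\alpha^{\vartheta}+(\lambda\rho)^{1/(1-\vartheta)}.$$
There is a constant $C=C(p,\theta)$ such that the following hold whenever $\kappa\ge C\log^3n$ and $\alpha,\lambda\rho\le1/C$.

1. Every $(\lambda,\theta)$-self-bounding Lipschitz loss has $\mathfrak M_n^{\rm pr}(\alpha,K)\le\alpha+C\,\mathfrak r\log^pn$.
2. Some such loss on $\mathcal V=[-1,1]^q$ has $\mathfrak M_n(\alpha,K)\ge\alpha+\mathfrak r/C$.

For example, consider the softmax loss $\mathcal L(u,y)=\log\sum_ke^{\beta(u_k-u_y)}$ with $\beta\ge1$. It satisfies $\|\nabla_u\mathcal L\|_1=2\beta(1-e^{-\mathcal L})\le2\beta\mathcal L$. After clipping at one, it is therefore $(2\beta,\theta)$-self-bounding Lipschitz for every $\theta\le1$. (To meet our normalisation, adjoin a label with zero loss.) When $\alpha\le\kappa/n$, Theorem 4 gives risk $O(\beta^p\kappa\log^p(n)/n)$ for every $p\ge2$. The exponent $1/2$ gives only order $(\kappa/n)^{2/p}$.

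## 6 Conclusions

For each bounded lower semicontinuous loss, the minimax risk over classes of given entropy is described by an optimisation problem about one prediction and one label. The self-bounding Lipschitz condition is exactly what proper learners need for optimistic rates, and it reaches general learners through surrogates.

The results hold in expectation and are worst-case over classes. The optimal general learner uses knowledge of $\alpha$, and we make no claim about its computational cost. Under a Rademacher constraint, logarithmic gaps remain.

## Appendix A. The proof of Lemma 3

Put $R_j=(1-\eta)K_j/m$, $i_j=\log(P_j/Q_j)$ and $\varphi(x)=e^{-x}-1+x$. Since $\mathbb E_Pe^{-i_j}\le1$, we have
$$\mathbb E_P\varphi(i_j)\le R_j,\qquad P(i_j<-x)\le e^{-x}.$$
We also have $\varphi(x)\ge x^2/(2+x_+)$. For $x\le0$ this is Taylor's inequality. For $x\ge0$ it is equivalent to $(2+x)e^{-x}\ge2-x$, which follows by differentiation.

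Let $b_j=\eta^2K_j/(25s)$, which is at least $2$ when $C_0$ is large. Let $G=\{i_j\le b_j\text{ for }1\le j\le J\}$. Markov's inequality gives
$$P(i_j>b_j)\le R_j/\varphi(b_j)\le2R_j/b_j.$$
Summing over $j$ gives the stated bound on $\tau$.

To draw from $P'$, draw from $P$ and replace the outcome by $*$ if it lies outside $G$. In this coupling,
$$\log(P'_j/Q'_j)\le W_j+W_0,\qquad\text{where }W_j=i_j\mathbf 1_G\text{ and }W_0=\mathbf 1_G\log(1/g(T)).$$
We have $\mathbb Ee^{W_0}\le1+\tau$. So, with probability at least $1-e^{-s}$, the sum of $m$ independent copies of $W_0$ is at most $m\tau+s$.

For $j\ge1$ we have $W_j\le b_j$ and $\mathbb EW_j^2\le(2+b_j)R_j\le2b_jR_j$. Moreover,
$$\mathbb EW_j\le R_j+\mathbb E[(i_j)_-\mathbf 1_{G^c}]\le R_j+\int_0^\infty\min\{\tau,e^{-x}\}\,dx\le R_j+\tau\log m+\frac1m .$$

We use the one-sided Bernstein inequality [BLM13, Chapter 2]. Suppose that independent variables are bounded above by $b$ and that their second moments sum to at most $v$. Then their sum exceeds its mean by more than $\sqrt{2vs}+bs$ with probability at most $e^{-s}$. With $b=b_j$ and $v=2b_jK_j$, this deviation is at most $0.44\,\eta K_j$.

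Hence, with probability at least $1-(J+1)e^{-s}$, the logarithm of the $j$-th product is at most
$$K_j-\eta K_j/2+m\tau(1+\log m)+s+1\quad\text{for every }j.$$
Since $s=O(\log(nJ))$, $m\tau\le50Js/\eta^2$ and $K_j\ge M$, this is at most $K_j-s-1$ when $C_0$ is large. ∎

## Appendix B. The proof of Corollary 1

**Upper bound.** Suppose that $\Pi\circ\mathcal F$ shatters $d\le nq$ points with margin $\gamma$. Repeat each point $k=\lfloor nq/d\rfloor$ times and complete the sample arbitrarily. By Jensen's inequality, the additional points cannot decrease the unnormalised Rademacher average. Khintchine's inequality then gives
$$nq\,\mathfrak R_{nq}(\Pi\circ\mathcal F)\ge\gamma d\sqrt{k/2}\ge\gamma\sqrt{nqd}/2 .$$
So $d\le4\kappa/\gamma^2$. It follows that the fat-shattering dimension satisfies $\mathrm{fat}_{\epsilon/4}\le64\kappa/\epsilon^2$ whenever $\epsilon>8\rho/\sqrt q$.

We use the covering bound of [ABCH97]; see also [AB99, Theorem 12.8]. For a $[-1,1]$-valued class, the logarithm of the $\ell_\infty$ covering number on $N$ points at scale $\epsilon\le1$ is
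$$O\big((1+\mathrm{fat}_{\epsilon/4})\log^2(eN/\epsilon)\big).$$
With $N=n^2q$ and $\epsilon>8\rho/\sqrt q$, this is $O(h^2\kappa/\epsilon^2)$.

For large $C_1$, all the scales in (3) for $\rho_+=C_1h\rho$ exceed $8\rho/\sqrt q$. Intersecting the partitions and summing a geometric series shows that $\mathcal F$ has profile $K_j=n\rho_+^24^j$. The upper bounds of Theorem 1 now apply.

**Lower bound.** Put $\rho_-=\rho/(6h)$, and use the scales (3) for $\rho_-$ with $K_j=n\rho_-^24^j$. Then $J\le h$. For $\eta=1/2$ we have $M=O(h^3)$, so $K_1\ge M$ when $C_1$ is large.

The classes built in Section 4 have partitions valid on all of $\mathcal X$. Write each of their functions as a sum of differences between successive centres, starting from zero, plus a remainder bounded by $\epsilon_J$. The $j$-th difference ranges over at most $e^{K_j}$ functions, each bounded by $3\cdot2^{-j}$. Massart's finite class lemma gives
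$$\mathfrak R_{nq}(\Pi\circ\mathcal F)\le\epsilon_J+\sum_j3\cdot2^{-j}\sqrt{\frac{2K_j}{nq}}\le\frac{(5J+1)\rho_-}{\sqrt q}\le\sqrt{\frac{\kappa}{nq}} .$$
These classes therefore satisfy the Rademacher constraint. Since $K_j/(2(n+1))\ge(\rho_-/2)^24^j$, the lower bounds follow from Section 4. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 2

We use the fact that, for $x\ge0$, the set $\{\psi\ge0:\psi\le\alpha+x\psi^\theta\}$ is an interval containing zero.

**Sufficiency.** Let $(P,Q)$ be feasible for $\Psi^{\rm pr}(\alpha,R)$, with $\mathbb E_Q\mathcal L\ge\mathbb E_P\mathcal L$. For $0\le j\le J$ define
$$\ell_j=\min\{\mathcal L(u,Y):u\in\mathcal V,\ \|u-V_i\|_\infty\le\epsilon_i\text{ for }1\le i\le j\},$$
and put $\ell_{J+1}=\mathcal L(V,Y)$. This sequence is non-decreasing. The points attaining $\ell_{j-1}$ and $\ell_j$ lie in a common ball of radius $\epsilon_{j-1}$. Hence
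$$0\le\ell_j-\ell_{j-1}\le2\lambda\epsilon_{j-1}\mathcal L(V,Y)^\theta .$$

Let $\bar P=(P+Q)/2$ and $\Delta_j=(Q_j-P_j)/(Q_j+P_j)$. Then $|\Delta_j|\le1$, and for $j\le J$,
$$\mathbb E_{\bar P}\Delta_j^2\le\sum\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2\le\mathrm{KL}(P_j\|Q_j)\le R_j .$$
So the norm of $\Delta_j$ in $L^{1/(1-\theta)}(\bar P)$ is at most $\min\{1,R_j\}^{\min\{1/2,1-\theta\}}$.

The variable $\ell_0$ depends only on $Y$, so it has the same mean under $P$ and $Q$. Hölder's inequality now gives
$$\mathbb E_Q\mathcal L-\mathbb E_P\mathcal L=2\sum_{j=1}^{J+1}\mathbb E_{\bar P}[\Delta_j(\ell_j-\ell_{j-1})]\le4\lambda(\mathbb E_{\bar P}\mathcal L)^\theta\,\mathfrak D_\theta(R).$$
Since $\mathbb E_{\bar P}\mathcal L\le\mathbb E_Q\mathcal L$, we conclude that
$$\Psi^{\rm pr}(\alpha,R)\le\alpha+4\lambda\,\Psi^{\rm pr}(\alpha,R)^\theta\,\mathfrak D_\theta(R).\tag{7}$$
The upper bound in Theorem 1 gives the claim.

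**Necessity.** Fix $u,v,y$. Take $J=1$, $\epsilon_1=\|u-v\|_\infty/2$ and $\alpha=\mathcal L(v,y)$. Under both $P$ and $Q$, let $Y=y$ and $V_1=(u+v)/2$. Under $P$ let $V=v$. Under $Q$ let $V=v$ with an arbitrarily small probability, and $V=u$ otherwise. This shows that $\Psi^{\rm pr}(\alpha,0)\ge\mathcal L(u,y)$.

Take $K_1=\sqrt n$ and let $n\to\infty$. Theorem 1 gives $\mathfrak M_n^{\rm pr}\ge\mathcal L(u,y)-o(1)$, while $\mathfrak D_\theta(K/n)\to\epsilon_1$. Therefore
$$\mathcal L(u,y)\le\mathcal L(v,y)+\tfrac\lambda2\,\mathcal L(u,y)^\theta\|u-v\|_\infty.\qquad∎$$

### C.2 Proof of Theorem 3

**Upper bound.** By Appendix B, the class has a profile $K$ with $\mathfrak D:=\mathfrak D_{1/2}(K/n)=O(h^2\rho)$. The function $\Omega$ is concave, because forgetting a mixture index cannot decrease the Bayes risk. As in Lemma 1, it has a supporting plane $a+c\alpha'+\gamma t'$ at $(\alpha,32\mathfrak D^2)$.

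Define the following Moreau envelope; such envelopes are used for Gaussian models in [ZKSSS22]:
$$g(u,y)=\inf_{v\in\mathcal V}\{c\mathcal L(v,y)+\gamma\|u-v\|_\infty^2\},\qquad\tilde{\mathcal L}=\min\{1,g\}.$$
The square root of $\tilde{\mathcal L}$ is $\sqrt\gamma$-Lipschitz in $u$. So $\tilde{\mathcal L}$ is $(2\sqrt\gamma,1/2)$-self-bounding Lipschitz. Also $\tilde{\mathcal L}\le c\mathcal L$.

Fix $u$. Apply the supporting plane with $U=u$ and with $V$ a near-minimiser in the definition of $g(u,Y)$. This gives $\mathcal B(Y)\le a+\mathbb Eg(u,Y)$ for every finitely supported $Y$. By Lemma 2 and the bound $\mathcal L\le1$, some $\nu_u$ satisfies
$$\mathcal L(\nu_u,y)\le a+\tilde{\mathcal L}(u,y)\quad\text{for all }y.$$

Let $\hat f$ minimise the empirical $\tilde{\mathcal L}$-risk, and predict at $x$ by sampling from $\nu_{\hat f(x)}$. By Proposition 2 and (7), the expected risk is at most $a+\psi+1/n$, where $\psi\le c\alpha+8\sqrt{\gamma\psi}\,\mathfrak D$. This inequality implies $\psi\le2c\alpha+64\gamma\mathfrak D^2$. Hence $a+\psi\le2\Omega(\alpha,32\mathfrak D^2)$.

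**Lower bound.** Let $(U,V,Y)$ be feasible for $\Omega(\alpha,t)$. We first reduce the uncertainty in $V$ to $O(h)$ nats.

Put $N=2n^3q$. Given $U$, draw $N$ independent copies $(V^i,Y^i)$ of $(V,Y)$. Let $U'$ consist of $U$ and this list. Realise $(V,Y)$ as $(V^\iota,Y^\iota)$ for an independent uniform index $\iota$. This leaves the law of $(U,V,Y)$ unchanged.

The set $\mathcal V$ has an $(e^{-n}/n)$-net of size at most $e^{3nq}$. The Lipschitz assumption and Hoeffding's maximal inequality give
$$\mathcal B(Y\mid U')\ge\mathcal B(Y\mid U)-\frac1n-\sqrt{\frac{3nq}{2N}}\ge\mathcal B(Y\mid U)-\frac2n .$$

Set $V_j=U$ if $\|V-U\|_\infty\le2^{-j}$, and $V_j=V$ otherwise. Then $V_{1:j}$ is determined by $U'$ and
$$\iota_j=\iota\cdot\mathbf 1\{\|V-U\|_\infty>2^{-j}\}.$$
Let $w=\Pr(\iota_j\ne0\mid U')$. The conditional law of $\iota_j$ has entropy $w\log N-(1-w)\log(1-w)\le w\log(eN)$. Markov's inequality gives $\mathbb Ew\le t4^j$, so
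$$I(V_{1:j};Y\mid U')\le t4^j\log(eN).$$
Thus $\Psi_{\rm Rad}(\alpha,\rho')\ge\Omega(\alpha,\rho'^2/\log(eN))-2/n$ for every $\rho'\in(0,1]$. Corollary 1 completes the proof. ∎

### C.3 Proof of Theorem 4

**Upper bound.** Since $\mathcal L\le1$, the loss is also $(\lambda,\vartheta)$-self-bounding Lipschitz. Since $\min\{1/2,1-\vartheta\}\ge1/p$, we have $\mathfrak D_\vartheta(K/n)\le(2J+1)\rho$.

By (7), the value $\psi=\Psi^{\rm pr}(\alpha,K/n)$ satisfies $\psi\le\alpha+x\psi^\vartheta$ with $x=4\lambda(2J+1)\rho$. If $\psi\le2\alpha$, then $\psi-\alpha\le2x\alpha^\vartheta$. Otherwise $\psi\le(2x)^{1/(1-\vartheta)}$. The additional $1/n$ in Theorem 1 is absorbed because $\mathfrak r\ge(\lambda\rho)^p\ge\kappa/n$.

**Lower bound.** Put $r=1/(1-\theta)$, $\lambda'=\lambda/r$ and $\rho'=3^{-1/p}\rho$. Take $\mathcal Y=\mathbb R$ and
$$\mathcal L(u,y)=\min\{1,\lambda'|u_1-y|\}^r.$$
By the mean value theorem, this loss is $(\lambda,\theta)$-self-bounding Lipschitz.

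Choose $w\in[\rho^p,1]$ and put $\epsilon=\rho'w^{-1/p}$. With probability $1-w$, let $U$, $V$ and $Y$ all be zero. Otherwise let $U=1$, draw a uniform sign $\sigma$, and set
$$V=(\sigma\epsilon,0,\dots,0),\qquad Y=\sigma\big(\epsilon+(\alpha/w)^{1/r}/\lambda'\big).$$
Then $\mathbb E\mathcal L(V,Y)\le\alpha$.

Set $V_j=0$ when $\epsilon_j\ge\epsilon$, and $V_j=V$ otherwise. In the first case $I(V_{1:j};Y\mid U)=0$. In the second,
$$I(V_{1:j};Y\mid U)=w\log2\le\frac{K_j}{3n}\le\frac{K_j}{2(n+1)}.$$
So this law is feasible for the lower bound of Theorem 1 with $\eta=1/2$. Convexity of $|\cdot|^r$ gives
$$\mathcal B(Y\mid U)\ge\min\{w/2,\ (\alpha^{1/r}+z)^r\},\qquad z=\lambda'\rho'\,w^{1/r-1/p}.$$

If $\theta\le1-1/p$, take $w=1$. Otherwise take $w=C'(\alpha+(\lambda\rho)^p)$ for a large constant $C'=C'(p,\theta)$. When $C$ is large, in both cases $w\le1$ and the minimum is attained by its second term. Then
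$$\mathcal B(Y\mid U)-\alpha\ge\max\{z\alpha^\theta,z^r\}.$$

In the first case this is at least a constant multiple of $\mathfrak r$. In the second case, $z\alpha^\theta$ is of order $\lambda\rho\,\alpha^{1-1/p}$ when $\alpha\ge(\lambda\rho)^p$, and $z^r$ is of order $(\lambda\rho)^p$ otherwise. This is again a constant multiple of $\mathfrak r$. Finally, $M=O(\log^3n)$ and $\mathfrak r\ge\kappa/n$. So for large $C$ the condition $K_1\ge M$ holds and the term $M/n$ is absorbed. ∎
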